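# Half Is Not the Limit: The Worst-Case Regret of Group-Blind Label Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

How much worst-group accuracy can a label-verification policy lose because it cannot see the groups? A recent construction gives minimax regret approaching 50 percentage points. We study the largest minimax regret $R(p)$ over all verification problems with deterministic retraining and group proportions $p=(p_1,\dots,p_k)$. For every $p$ with $k\ge2$ we prove
$$1-7\kappa(p)\le R(p)\le 1-\kappa(p)/8,$$
where $\kappa(p)$ is the least $s$ for which at least $1/s$ nonnegative integer vectors $n$ satisfy $n\cdot p\le s$. For a fixed number $k$ of groups, each of mass at least $\alpha$, we also find the leading constant. As $\alpha\to0$, the worst-case regret is $1-(C_k+o(1))\alpha^{(k-1)/k}$, with $C_k=\frac{k}{k-1}\big((k-1)\,(k-1)!\big)^{1/k}$. The lower bounds hold for $\ell_2$-regularized logistic regression at every budget, even when all label errors are known. The upper bounds are information-theoretic: the policy may depend on the test marginal and on the retrained models, but it uses no group labels.

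## 1 Introduction

A policy that knows every label error can still miss almost all of the available repair. Take two balanced classes, each containing a hidden minority group of test mass 1%. In each class the model fails on five slices of mass 1%, one of which is the minority. One label correction repairs one slice, and the budget is two corrections. An oracle that knows the groups repairs both minorities and reaches worst-group accuracy (WGA) $45/49$. A group-blind policy must guess one pair out of 25, and every wrong guess leaves WGA at zero. Its minimax regret is 88 percentage points (pp).

Regret of this kind was studied in *Detection Is Not Repair* (Anonymous, 2027). Theorem 1 there constructs two indistinguishable environments with four groups and logistic retraining. Their minimax regret is $(M-B)/(2(M+B))$, where $B$ is the budget and $M$ is a mass parameter. This value stays below 50 pp. Since the theorem concerns one family of examples, it does not say how large the regret can be or what a policy can always secure.

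Adding slices is enough to push the regret toward 100 pp. The harder task is to find how close it can come for given group proportions. This requires a guarantee for every retraining rule and every way in which model errors can overlap the groups.

We make three contributions.

1. **A characterization for all group proportions.** The gap between the worst-case regret and 100 pp equals an explicit knapsack quantity $\kappa(p)$ up to universal constants, for any number of groups (Section 3).
2. **Sharp constants for rare groups.** When a fixed number of groups are rare and satisfy a scale-separation condition, we determine the gap up to a factor $1+o(1)$. In particular, this settles the leading term for a fixed number of groups with minimum mass $\alpha\to0$ (Section 4).
3. **A guarantee for every deterministic retraining rule.** The upper bounds follow from Poisson-sampling inequalities modeled on the set-pair theorems of Bollobás and Tuza. They allow partial overlaps between groups and error sets, and they do not depend on the number of possible query sets (Appendix C).

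## 2 Setting

### 2.1 Verification Problems

We use the model of Anonymous (2027). A *verification problem* specifies:

- a training set of $N$ examples with observed and true labels, and clean validation data;
- a budget $B\ge1$, and a deterministic rule that returns a classifier $f_Q$ after the labels in $Q\subseteq[N]$, $|Q|\le B$, are corrected;
- a test distribution $P$ of $(X,Y)$;
- a nonempty family of *environments* $w$, each a joint law $P_w$ of $(X,Y,G)$ with $(X,Y)\sim P$ and a group variable $G\in[k]$ whose values all have positive mass.

Only the group variable differs between environments. Write
$$W_w(Q)=\min_{g\in[k]}P_w\big(f_Q(X)=Y\mid G=g\big),\qquad \mathrm{Reg}_w(Q)=\max_{|A|\le B}W_w(A)-W_w(Q).$$
Regret is the same whether utility is WGA or its gain over the uncorrected model. The *minimax regret* of the problem is
$$\mathrm{val}=\inf_\pi\sup_w\mathbb E\,[\mathrm{Reg}_w(Q_\pi)],$$
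where $\pi$ ranges over all randomized, sequential, group-blind policies. As in the earlier theorem, the infimum is taken after the problem is fixed. A policy may therefore depend on everything that the environments share.

### 2.2 Worst-Case Regret

A *profile* is a vector $p$ with $0<p_1\le\dots\le p_k$, $\sum_g p_g=1$ and $k\ge2$. A problem has profile $p$ if $P_w(G=g)=p_g$ for all $w$ and $g$. Let $R(p)$ be the supremum of $\mathrm{val}$ over all problems with profile $p$.

A *logistic problem* has binary labels, a finite test support and finitely many environments, each of which partitions that support. It retrains by minimizing
$$\frac1N\sum_{i=1}^N\Big[\log\big(1+e^{\theta\cdot x_i}\big)-y_i^Q\,\theta\cdot x_i\Big]+\frac\lambda2\|\theta\|_2^2,\tag{1}$$
where $y^Q$ is the label vector after correction. It predicts $\mathbf 1\{\theta\cdot x>0\}$.

## 3 A Knapsack Count Governs Worst-Case Regret

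For a vector $p$ of positive numbers, let
$$V_p(s)=\#\Big\{n\in\mathbb Z_{\ge0}^k:\ \sum_g n_gp_g\le s\Big\},\qquad \kappa(p)=\min\{s>0:\ sV_p(s)\ge1\}.$$
The minimum exists because $sV_p(s)$ is increasing and right-continuous.

**Theorem 1 (Worst-case regret for every profile).** *Let $p$ be any profile.*

*(a) Every verification problem with profile $p$ has $\mathrm{val}\le1-\kappa(p)/8$.*

*(b) For every $B\ge1$ and $\lambda>0$, some logistic problem with profile $p$ has $\mathrm{val}\ge1-7\kappa(p)$. This remains true if the policy is given all true training labels.*

*Hence $\kappa(p)/8\le1-R(p)\le7\kappa(p)$.*

**Size of the gap.** We have $V_p(s)=1$ for $s<p_1$, and $V_p(s)>s/p_1$ for all $s$. Therefore
$$p_1\le\kappa(p)\le\sqrt{p_1}.$$
The worst-case regret thus tends to 100 pp exactly when the smallest group mass tends to zero. For $k$ equal groups, $\kappa(p)=1/k$.

For bounded $k$ there is a closed form up to constants. Comparing the knapsack with two boxes gives
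$$\prod_g\max\{1,s/(kp_g)\}\le V_p(s)\le\prod_g\max\{1,2s/p_g\}.$$
It follows that $\kappa_0/2\le\kappa(p)\le k\kappa_0$, where $\kappa_0=\min_{j\in[k]}(p_1\cdots p_j)^{1/(j+1)}$.

**Mechanism of the lower bound.** Hide the small groups inside a region that is otherwise misclassified and whose remaining mass is about $s$. The oracle repairs the small groups, and the large groups absorb the remaining errors at a cost of order $s$. A blind policy has positive WGA only if it locates all the small groups at once. The gaps between consecutive groups can be chosen in about $V_p(s)$ ways, so the policy succeeds with probability about $1/V_p(s)$. The two terms balance at $s=\kappa(p)$ (Appendix B).

**Why no problem is much harder.** Given a prior on environments, draw an environment and play its oracle query set. Suppose each oracle model has error at most $s$. A short stream of test points then has some chance of meeting every small group before it meets an error of the true oracle model. We show that this chance, up to a constant factor, is also a lower bound on the expected WGA of the independently drawn model. A generating-function argument compares it with $1/V_p(6s)$ (Appendix C).

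## 4 The Number of Rare Groups Sets the Exponent

When the rare groups are separated in scale from the others, the two bounds can be made to meet.

**Theorem 2 (Sharp constant).** *Fix $r\ge1$. Consider a sequence of profiles with more than $r$ groups, and put*
$$\Delta=\big(r\cdot r!\cdot p_1\cdots p_r\big)^{1/(r+1)}.$$
*If $p_r/\Delta\to0$ and $\Delta/p_{r+1}\to0$, then*
$$R(p)=1-(1+o(1))\Big(1+\frac1r\Big)\Delta .$$
*Logistic problems attain this value for every $B\ge1$ and $\lambda>0$, even if the policy is given all true training labels.*

The rare groups need not have equal masses, and the number of other groups may vary. The proof also covers proportions that are unknown to the policy.

**Corollary 3 (Minimum group mass).** *Fix $k\ge2$. Consider all problems in which each environment has $k$ groups of mass at least $\alpha$, with proportions that may differ between environments. As $\alpha\to0$, the supremum of $\mathrm{val}$ over these problems is*
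$$1-(C_k+o(1))\,\alpha^{(k-1)/k},\qquad C_k=\frac{k}{k-1}\big((k-1)\,(k-1)!\big)^{1/k}.$$

These results allow arbitrary groups. For the usual benchmark design with two balanced classes, the order of the gap is unchanged.

**Corollary 4 (Class–attribute groups).** *Suppose the four groups are the intersections of a binary class with a hidden binary attribute, and each class splits into masses $\alpha$ and $1/2-\alpha$. As $\alpha\to0$, the supremum of $\mathrm{val}$ over such problems lies between $1-(3+o(1))\alpha^{2/3}$ and $1-(\tfrac32\,4^{1/3}-o(1))\alpha^{2/3}$. The lower bound holds for logistic problems at every budget.*

Table 1: The gap $1-R(p)$ for several profiles. Asymptotics are for $\alpha\to0$.

| Profile $p$ | $1-R(p)$ |
|---|---|
| $(\alpha,\,1-\alpha)$ | $\sim2\,\alpha^{1/2}$ |
| $(\alpha,\,\alpha,\,\frac12-\alpha,\,\frac12-\alpha)$ | $\sim\frac32\,4^{1/3}\,\alpha^{2/3}$ |
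| $(\alpha,\,\alpha,\,\alpha,\,1-3\alpha)$ | $\sim\frac43\,18^{1/4}\,\alpha^{3/4}$ |
| $k$ equal groups | between $1/(8k)$ and $7/k$ |

**A simple extremal example.** Our general construction uses test features that do not occur in the training set. When $B=r=k-1$, the one-coordinate-per-example design of Anonymous (2027) already attains Corollary 3. Take $n$ corrupted training examples of test mass $\alpha$ each, and one clean example carrying the remaining mass. The retrained model is right exactly on the examples whose current label is correct. An environment makes $r$ corrupted examples into singleton groups and puts everything else in the last group. Only one query set has positive WGA in each environment, so
$$1-\mathrm{val}\le\binom nr^{-1}+\frac{(n-r)\alpha}{1-r\alpha}.$$
For $n=\lceil\Delta/\alpha\rceil$, the right side is $(C_k+o(1))\alpha^{(k-1)/k}$. Corollary 3 shows that no other retraining rule, budget or pattern of overlaps can reduce this leading constant.

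## 5 Related Work

**Label verification and group robustness.** Krishnan et al. (2016) and Bernhardt et al. (2022) study cleaning under a budget, and Jain et al. (2024) remove training data to help minority groups. The closest work is Anonymous (2027). From it we take the regret model, the use of environments that differ only in their groups, and the use of orthogonal training features to make logistic retraining explicit. Its idea of diluting unrepaired errors in a large group also appears in our lower bounds.

**Unobserved groups.** Hashimoto et al. (2018), Martinez et al. (2021) and Papadaki et al. (2024) minimize the worst risk over all sufficiently large subgroups. For that objective, Martinez et al. show that partitions into two groups suffice. Corollary 3 shows that regret against a group-aware oracle has a different exponent for each number of groups. Espinosa Zarlenga et al. (2024) measure empirically a price of unawareness for model selection by mean accuracy. Hou & Zhang (2024) quantify the cost of group-blind prediction under fairness constraints, and Kallus et al. (2022) study partial identification of disparities.

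**Set-pair inequalities.** Bollobás (1965) proved that if $A_i\cap B_j=\emptyset$ exactly when $i=j$, then $\sum_i\binom{|A_i|+|B_i|}{|A_i|}^{-1}\le1$. Our hard environments are weighted versions of his extremal example, with small groups as the $A_i$ and error sets as the $B_i$. Our upper bounds adapt the random-order proof of Katona (1974) and the random-subset argument behind the inequality of Tuza (1987). Recent extensions treat subspaces (Wu et al., 2026) and degree weights (Iarovikova et al., 2026). Those inequalities assume exact intersection patterns, whereas here a group may overlap an error set by any fraction. We handle this by reciprocal weighting, in the spirit of the Caro–Wei bound for independent sets. Playing the optimum of a sampled environment is due to Thompson (1933).

## 6 Discussion and Conclusion

Without group labels, the worst-case loss in WGA can approach 100 pp even with perfect error detection. The remaining gap is of order $\kappa(p)$ for every profile, and Theorem 2 gives its leading constant when the rare groups are separated in scale. The upper bounds use only that the set of available classifiers is finite. They therefore apply equally to randomized model selection without group labels.

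**Limitations and future directions.** The upper bounds prove that a policy exists. They give no efficient way to compute it from finite validation data. The lower bounds use high-dimensional features and describe the worst case rather than typical benchmarks. We leave open the leading constant when some group has mass comparable to $\kappa(p)$, as with $k$ equal groups.

## A Reduction to a Prior over Environments

For each environment, fix a query set $Q_w$ that maximizes $W_w$, and put $\varepsilon_w=1-W_w(Q_w)$. Then $1-\mathrm{Reg}_w(Q)=\varepsilon_w+W_w(Q)$. All priors below are finitely supported.

**Lemma 5.** *For every verification problem,*
$$1-\mathrm{val}=\inf_\mu\max_{|Q|\le B}\mathbb E_{w\sim\mu}\big[\varepsilon_w+W_w(Q)\big].\tag{2}$$
*The value is unchanged if the policy is given all true training labels.*

*Moreover, let $s>0$, and suppose that every prior $\mu$ supported on $\{w:\varepsilon_w\le s\}$ satisfies $\mathbb E[\varepsilon_w+W_w(Q_v)]\ge d$ for independent $w,v\sim\mu$. Then $1-\mathrm{val}\ge\min\{s,d\}$.*

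*Proof.* Nothing that the policy observes depends on $w$, and this includes the true training labels. Hence $Q_\pi$ has the same law in every environment. Conversely, any law on feasible query sets defines a policy. These laws form a compact finite-dimensional simplex, and expected regret is bilinear in the law and the prior. The minimax theorem gives (2).

For the last claim, take any prior and let $\beta$ be its mass on $\{\varepsilon_w\le s\}$. If $\beta=0$, the expectation in (2) is at least $s$. Otherwise, draw $v$ from the prior conditioned on that set and play $Q_v$. This gives expectation at least $\beta d+(1-\beta)s$. ∎

## B Hard Environments and Lower Bounds

We first realize prescribed error sets by logistic retraining. We then build environments from intervals and count them.

### B.1 Logistic Retraining Realizes Prescribed Error Sets

Give $[0,1)$ Lebesgue measure. All subsets in this appendix are finite unions of half-open intervals.

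**Lemma 6.** *For each $w\in[m]$, let a partition of $[0,1)$ into $k$ groups of positive mass and a set $S_w\subseteq[0,1)$ be given. Suppose that*

*(i) $S_w$ occupies at most a fraction $\delta$ of each group of $w$, and*

*(ii) whenever $v\ne w$, some group of $w$ is contained in $S_v$.*

*Then for every $B\ge1$, every $\lambda>0$ and every piecewise constant binary labeling of $[0,1)$, there is a logistic problem with these groups and test labels such that $1-\mathrm{val}\le\delta+1/m$.*

*Proof.* Cut $[0,1)$ into finitely many cells $z$ on which the label $y_z$ and membership in all the given sets are constant. Each cell becomes one test point, with mass equal to its length. Use orthonormal vectors $e_0$, $e_{w,i}$ for $w\in[m]$ and $i\in[B]$, and $e'_z$ for each cell.

The training set contains $e_0$ with correct label 1. It also contains the candidates $e_{w,i}$, each with observed label 0 and true label 1. Call $\{e_{w,i}\}_{i\in[B]}$ *block* $w$.

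The objective (1) is strongly convex and separates across coordinates. Let $\omega>0$ solve $1/(1+e^{\omega})=N\lambda\omega$. At the minimizer $\theta_Q$, the coordinate of a training example is $\omega$ if its current label is 1, and $-\omega$ if it is 0. The coordinates along the $e'_z$ vanish.

Let $d_z=\#\{w:z\not\subseteq S_w\}$. Give cell $z$ the feature vector $(2y_z-1)u_z$, where
$$u_z=e'_z+(Bd_z-2B+1)\,e_0+\sum_{w:\,z\not\subseteq S_w}\ \sum_{i=1}^Be_{w,i}.$$
Let $h$ be the number of queried candidates $e_{w,i}$ with $z\not\subseteq S_w$. Then
$$\theta_Q\cdot u_z=\omega\big[(Bd_z-2B+1)+h-(Bd_z-h)\big]=\omega(2h-2B+1).$$
Since $h\le B$, the cell is classified correctly exactly when $h=B$.

Querying all of block $w$ therefore produces the error set $S_w$, so $\varepsilon_w\le\delta$ by (i). If $Q$ contains a candidate from block $v$, its error set contains $S_v$. By (ii), $W_w(Q)=0$ for all $w\ne v$. If $Q$ contains no candidate, every cell is misclassified. Thus each $Q$ has positive WGA in at most one environment. Apply (2) with the uniform prior. ∎

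### B.2 Interval Environments

Fix a profile $p$, an index $1\le r<k$, lengths $b_g\ge p_g$ for $g\le r$, and $\ell\le1$. A *placement* is a tuple $(I_1,\dots,I_r)$ of disjoint subintervals of $[0,\ell)$ with two properties. Each $I_g$ has the form $[jb_g,(j+1)b_g)$ for an integer $j$, and $I_{g+1}$ lies to the left of $I_g$.

**Lemma 7.** *If there are $m\ge1$ placements, then for every $B\ge1$ and $\lambda>0$ some logistic problem with profile $p$ satisfies*
$$1-\mathrm{val}\le\frac1m+\frac{\ell-\sum_{g\le r}b_g}{1-\sum_{g\le r}p_g}.\tag{3}$$

*Proof.* Each placement $w$ defines an environment. Put $S_w=[0,\ell)\setminus\bigcup_gI_g$. For $g\le r$, let group $g$ be a subinterval of $I_g$ of length $p_g$. The complement of these $r$ groups consists of $S_w$ and a remainder. Divide each of these two sets among groups $r+1,\dots,k$ in the ratios $p_{r+1}:\dots:p_k$. The profile is then $p$, and condition (i) of Lemma 6 holds with $\delta$ equal to the second term of (3).

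For condition (ii), let $w=(I_g)$ and $v=(I'_g)$ be placements. If some $I_g$ misses every interval of $v$, then group $g$ of $w$ lies in $S_v$. Suppose instead that each $I_g$ meets some $I'_{h(g)}$. We show that $v=w$.

Both tuples are ordered from right to left, so $h:[r]\to[r]$ is nondecreasing. If $h(g)=g$, then $I_g$ and $I'_g$ are intersecting cells of the same grid and are equal. In that case no other index is mapped to $g$.

Now $h(1)\ge1$. If $h(g)\ge g$ and $h(g+1)\le g$, then $h(g)=h(g+1)=g$, which we have just excluded. By induction, $h(g)\ge g$ for all $g$. The symmetric induction from $h(r)\le r$ gives $h(g)\le g$. Hence $h$ is the identity and $v=w$. Lemma 6 now gives (3). ∎

### B.3 Proof of Theorem 1(b)

Write $\kappa=\kappa(p)$. If $\kappa>1/7$, any logistic problem with profile $p$ will do, since $\mathrm{val}\ge0$. So assume $\kappa\le1/7$.

Let $r$ be the largest index with $p_r\le\kappa$ and $p_1+\dots+p_r\le1/4$. It exists because $p_1\le\kappa$, and it satisfies $r<k$. Put
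$$\mathcal N=\Big\{n\in\mathbb Z_{\ge0}^r:\sum_{g\le r}n_gp_g\le\kappa\Big\}.$$
If $p_{r+1}>\kappa$, then $|\mathcal N|=V_p(\kappa)\ge1/\kappa$. Otherwise, maximality of $r$ gives $(r+1)\kappa\ge p_1+\dots+p_{r+1}>1/4$, while $\mathcal N$ contains zero and the $r$ unit vectors. In both cases $|\mathcal N|\ge1/(4\kappa)$.

Let $b_g$ be the integer power of two in $[p_g,2p_g)$, and set
$$\ell=2\kappa+\sum_{g\le r}b_g\le\tfrac27+\tfrac12<1.$$
Given $n\in\mathcal N$, start at 0 and move right. For $g=r,r-1,\dots,1$, skip a gap of length $n_gb_g$ and then place $I_g$, of length $b_g$. Since $b_g$ divides $b_{g'}$ for $g'\ge g$, the left endpoint of $I_g$ is a multiple of $b_g$. The last interval ends at $\sum_g(n_g+1)b_g\le\ell$. Thus distinct vectors $n$ give distinct placements. By (3),
$$1-\mathrm{val}\le4\kappa+\frac{2\kappa}{3/4}<7\kappa.$$
Lemma 5 covers policies that are given the true labels. ∎

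### B.4 The Lower Bound in Theorem 2

The hypotheses imply $\Delta\to0$ and $p_r\to0$. Take $b_g=p_g$ and $\ell=\Delta$. Consider the points $x\in\mathbb R^r$ with
$$x_r\ge0,\qquad x_g\ge x_{g+1}+2p_r\ \ (g<r),\qquad x_1\le\Delta-p_r.$$
They form a simplex of volume $(\Delta-(2r-1)p_r)^r/r!$. For each such point, the grid intervals $I_g\ni x_g$ form a placement. Each box $I_1\times\dots\times I_r$ has volume $p_1\cdots p_r$, so the number of placements satisfies
$$m\ge\frac{(\Delta-2rp_r)^r}{r!\,p_1\cdots p_r}=(1-o(1))\frac r\Delta.$$
By (3), $1-\mathrm{val}\le(1+o(1))(\Delta/r+\Delta)$. ∎

## C Upper Bounds for Arbitrary Retraining Rules

We verify the hypothesis in the last part of Lemma 5. Both theorems use the same random stream. Theorem 1 observes it at a fixed time, and Theorem 2 at a stopping time.

### C.1 Surviving Mass and a Poisson Stream

Fix $0<s<1$ and a prior $\mu$ supported on $\{\varepsilon_w\le s\}$. Let $S_w$ be the set of test pairs $(x,y)$ misclassified by $f_{Q_w}$. Then $P_w(S_w\mid G=g)\le\varepsilon_w$ for every $g$, and so $P(S_w)\le\varepsilon_w\le s$.

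Choose a set $J$ of groups and a number $p_*\in[s,1]$. Assume that in every environment each group $g\in J$ has mass at least $p_g$, and each other group has mass at least $p_*$. Choose rates $0<a_g\le(1-s)p_g$ for $g\in J$.

**Surviving mass.** For a finite collection $z$ of test pairs, define
$$\Phi(z)=\mu\{v:\ z\text{ avoids }S_v\}.$$
Adding points cannot increase $\Phi$. With the convention $0/0=0$, every $z$ satisfies
$$\sum_w\mu(w)\,\frac{\mathbf 1\{z\text{ avoids }S_w\}}{\Phi(z)}\le1.\tag{4}$$

Let $\nu_{w,g}$ be the law of $(X,Y)$ under $P_w$, given $G=g$ and $(X,Y)\notin S_w$. Draw $w\sim\mu$, and then draw independent points $\xi_g\sim\nu_{w,g}$ for $g\in J$. Write $\xi=(\xi_g)_{g\in J}$. For an independent $v\sim\mu$,
$$\mathbb E\,\Phi(\xi)=\mathbb E\prod_{g\in J}\nu_{w,g}(S_v^c).$$
In environment $w$, the accuracy of $f_{Q_v}$ on a group $g\in J$ is at least $(1-s)\nu_{w,g}(S_v^c)$. On every other group it is at least $1-s/p_*$. A minimum of numbers in $[0,1]$ is at least their product, so
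$$\mathbb E\,W_w(Q_v)\ge(1-s/p_*)\,\mathbb E\,\Phi(\xi).\tag{5}$$

**The stream.** Let $Z$ be a rate-one Poisson process of arrivals, each carrying an independent test pair drawn from $P$. Let $Z_t$ be the collection of arrivals up to time $t$. Arrivals at different times count as distinct even if they carry the same pair.

Since $a_g\le P_w(G=g,\ (X,Y)\notin S_w)$, we can write
$$P=P|_{S_w}+\sum_{g\in J}a_g\nu_{w,g}+\rho_w,$$
where $\rho_w$ is a nonnegative measure on $S_w^c$. Given $w$, generate $Z$ as the superposition of independent Poisson streams with these intensities. The law of $Z$, without the component labels, does not depend on $w$. Therefore (4) implies
$$\mathbb E\,\frac{\mathbf 1\{z\text{ avoids }S_w\}}{\Phi(z)}\le1\qquad\text{for every finite collection }z\text{ determined by }Z.\tag{6}$$

For nonempty $J$, take $\xi_g$ to be the first arrival of component $g$, and let $\tau$ be the time by which all the $\xi_g$ have arrived. Given $w$, the test pairs in $\xi$ have the law specified above. They are independent of $\tau$ and of the component on $S_w$, and these last two are independent of each other. Also,
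$$\Pr(\tau\le t)=q(t):=\prod_{g\in J}\big(1-e^{-ta_g}\big).$$

### C.2 Proof of Theorem 1(a)

**Lemma 8.** *If $J$ is nonempty, then $\mathbb E\,\Phi(\xi)\ge e^{-ts}q(t)$ for every $t>0$.*

*Proof.* Given $w$, consider the event that $\tau\le t$ and $Z_t$ avoids $S_w$. It has probability at least $e^{-ts}q(t)$ and is independent of the test pairs in $\xi$. On this event, $0<\Phi(Z_t)\le\Phi(\xi)$. Applying (6) to $z=Z_t$ gives
$$e^{-ts}q(t)\,\mathbb E\big[1/\Phi(\xi)\big]\le1.$$
Jensen's inequality completes the proof. ∎

**Lemma 9.** *If $J$ is nonempty and $a_g\le s$ for all $g\in J$, then some $t>0$ satisfies $e^{-ts}q(t)\ge1/(4V_a(3s))$, where $a=(a_g)_{g\in J}$.*

*Proof.* Go through the groups of $J$ in order. At group $g$, toss a coin with heads probability $e^{-ta_g}$ until it shows tails, and add $a_g$ to a running total for each head. Let $n_g$ count these heads, and let $K=n\cdot a$ be the final total. Each outcome $n$ has probability $q(t)e^{-t\,n\cdot a}$.

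The probability $\Pr(K<s)$ is a finite sum of such terms, so it is continuous in $t$. It tends to 0 as $t\to0$ and to 1 as $t\to\infty$. Choose $t$ with $\Pr(K\ge s)=1/2$.

When the running total first reaches $s$, it is below $2s$. Given the tosses so far, the remaining increase has the law of a fresh total started at the current group. It is therefore stochastically at most $K$. Hence $\Pr(K\ge3s)\le1/4$, and
$$\tfrac14\le\Pr(s\le K<3s)\le V_a(3s)\,q(t)\,e^{-ts}.\qquad∎$$

Now fix $0<s<\kappa(p)/6$, so that $s<1/6$. Take
$$J=\{g:p_g<2s\},\qquad p_*=2s,\qquad a_g=p_g/2.$$
Suppose first that $J$ is nonempty. By the definition of $\kappa$, we have $V_a(3s)\le V_p(6s)<1/(6s)$. Lemmas 8 and 9 then give $\mathbb E\,\Phi(\xi)\ge3s/2$. If $J$ is empty, the same bound holds because $\Phi(\xi)=1$.

By (5), $\mathbb E\,W_w(Q_v)\ge3s/4$. Lemma 5 gives $1-\mathrm{val}\ge3s/4$. Letting $s\uparrow\kappa(p)/6$ proves the claim. ∎

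### C.3 The Upper Bound in Theorem 2

Take
$$s=2\Delta,\qquad J=[r],\qquad p_*=p_{r+1},\qquad a_g=(1-s)p_g,\qquad c=\frac\Delta r=\frac{r!\,p_1\cdots p_r}{\Delta^r}.$$
These choices are admissible far enough along the sequence. Put $u_w=\varepsilon_w/\Delta\in[0,2]$ and fix $\gamma\in(0,1)$. The $o(1)$ terms below are for fixed $r$ and $\gamma$, and are uniform over problems and priors.

**Step 1: choose a time horizon.** For $u\in[0,2]$, define
$$\varphi(u)=\max\Big\{0,\ 1+\frac r2(1-u)-\gamma\Big\},\qquad H_L(u)=\frac1{(r-1)!}\int_0^Lx^{r-1}e^{-ux}\,dx.$$
As $L\to\infty$, $H_L(u)$ increases to $u^{-r}$, read as $\infty$ at $u=0$. The line $1+\frac r2(1-u)$ is tangent to the convex function $u^{-r/2}$, so $\varphi(u)^2<u^{-r}$. The relatively open sets $\{H_L>\varphi^2\}$ therefore increase to $[0,2]$. By compactness, some $L=L(r,\gamma)$ satisfies
$$\max_{u\in[0,2]}\varphi(u)^2/H_L(u)<1.\tag{7}$$
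Set $T=L/\Delta$ and $\zeta=T\sum_ga_g$. Then $\zeta\le rLp_r/\Delta=o(1)$.

**Step 2: meet every rare group before an error.** Let $A$ be the event that $\tau\le T$ and $Z_\tau$ avoids $S_w$. The inequality $1-e^{-x}\ge xe^{-x}$ gives
$$q'(t)\ge e^{-\zeta}\,r\,t^{r-1}\prod_ga_g\qquad(t\le T).$$
Hence
$$\Pr(A\mid w)=\int_0^Te^{-tP(S_w)}q'(t)\,dt\ \ge\ e^{-\zeta}(1-s)^r\,c\,H_L(u_w).$$
By (7), far enough along the sequence,
$$\Pr(A\mid w)\ge c\,\varphi(u_w)^2\quad\text{for all }w\text{ in the support of }\mu.\tag{8}$$

**Step 3: recover $\xi$ from the stream.** Put $\eta=(r+2)c$, which is eventually below 1. Let $\sigma$ be the first time $t$ with $\Phi(Z_t)\le\eta$. Define the pivotal arrivals
$$Z^*=\{z\in Z_\sigma:\ \Phi(Z_\sigma\setminus z)>\eta\},$$
with $Z^*=\emptyset$ if $\sigma=\infty$. This collection is determined by $Z$.

Let $D$ be the event that $A$ holds and $\Phi(Z_\tau\setminus\xi_g)\le\eta$ for some $g$. We claim that
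$$Z^*=\xi\qquad\text{on }(A\setminus D)\cap\{\Phi(\xi)\le\eta\}.\tag{9}$$
For $t<\tau$, the collection $Z_t$ lies in $Z_\tau$ and omits the last of the $\xi_g$, so $\Phi(Z_t)>\eta$. Also $\Phi(Z_\tau)\le\Phi(\xi)\le\eta$. Thus $\sigma=\tau$. Deleting any $\xi_g$ from $Z_\tau$ raises $\Phi$ above $\eta$, because $D$ fails. Deleting any other arrival leaves all of $\xi$ in place and keeps $\Phi\le\eta$. This proves (9).

**Step 4: recovery rarely fails.** Let $\mathcal E_w$ be the set of streams for which $\sigma<\infty$ and $Z_\sigma$ avoids $S_w$. For any stream with $\sigma<\infty$,
$$\sum_w\mu(w)\mathbf 1\{Z\in\mathcal E_w\}=\Phi(Z_\sigma)\le\eta.$$
Since $Z$ is independent of $w$, it follows that $\Pr(Z\in\mathcal E_w)\le\eta$.

On $D$, some component $g\in J$ has an arrival by time $T$ whose deletion leaves a stream in $\mathcal E_w$. Indeed, after the relevant $\xi_g$ is deleted, the stream reaches $\Phi\le\eta$ by time $\tau$, and it has no point in $S_w$ up to that time.

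The Mecke equation (Last & Penrose, 2017, Chapter 4) states that a Poisson process $Z$ with $\sigma$-finite intensity $\Lambda$ satisfies
$$\mathbb E\sum_{z\in Z}F(z,Z\setminus z)=\int\mathbb E\,F(z,Z)\,\Lambda(dz)$$
for every nonnegative measurable $F$. Apply it, given $w$, to the stream marked by its components. The expected number of arrivals of the kind just described is $T\sum_ga_g\cdot\Pr(Z\in\mathcal E_w\mid w)$. Averaging over $w$ gives
$$\Pr(D)\le\zeta\eta.\tag{10}$$

**Step 5: combine the estimates.** For $x\ge0$, put
$$\psi(x)=\frac{\mathbf 1\{x\le\eta\}}{x+\gamma c}.$$
The collection $\xi$ avoids $S_w$, so (9) gives
$$\mathbf 1_{A\setminus D}\,\psi(\Phi(\xi))\le\frac{\mathbf 1\{Z^*\text{ avoids }S_w\}}{\Phi(Z^*)}.$$
Take expectations, and use (6), (10) and $\psi\le1/(\gamma c)$. We obtain
$$\mathbb E\big[\mathbf 1_A\,\psi(\Phi(\xi))\big]\le1+\frac{(r+2)\zeta}{\gamma}=1+o(1).$$
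Given $w$, the event $A$ is independent of $\Phi(\xi)$. So (8) yields
$$\mathbb E\big[c\,\varphi(u_w)^2\,\psi(\Phi(\xi))\big]\le1+o(1).\tag{11}$$

For all $x\ge0$ and $u\in[0,2]$,
$$c\,\varphi(u)^2\psi(x)\ge2\varphi(u)-\gamma-x/c.$$
For $x\le\eta$, this is the arithmetic–geometric mean inequality. For $x>\eta$, the right side is negative because $2\varphi\le r+2$. Insert this bound into (11) and use $2\varphi(u)\ge2+r-ru-2\gamma$. The result is
$$r\,\mathbb E\,u_w+\frac{\mathbb E\,\Phi(\xi)}c\ge r+1-3\gamma-o(1).$$

Multiply by $c=\Delta/r$ and apply (5), noting that $s/p_*\to0$. This gives
$$\mathbb E\big[\varepsilon_w+W_w(Q_v)\big]\ge\frac{r+1-3\gamma-o(1)}r\,\Delta.$$
Since $s=2\Delta\ge(1+1/r)\Delta$, Lemma 5 gives the same lower bound on $1-\mathrm{val}$. As $\gamma$ was arbitrary, $1-R(p)\ge(1-o(1))(1+1/r)\Delta$. Together with Appendix B.4, this proves Theorem 2. ∎

## D Proofs of the Corollaries

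**Corollary 3.** Appendix C.3 used only that groups $1,\dots,r$ have masses at least $p_1,\dots,p_r$, and that the others have mass at least $p_*$. In each environment, relabel the groups so that the largest comes last. Apply the argument with $r=k-1$, $p_1=\dots=p_r=\alpha$ and $p_*=1/k$. Then $\Delta=(r\cdot r!)^{1/k}\alpha^{r/k}$, so $\alpha/\Delta\to0$ and $\Delta/p_*\to0$. Since $(1+1/r)\Delta=C_k\alpha^{(k-1)/k}$, this gives the upper bound on regret. Theorem 2 for the profile $(\alpha,\dots,\alpha,1-r\alpha)$ gives the lower bound. ∎

**Corollary 4.** The upper bound on regret is Theorem 2 with $r=2$ and $\Delta=(4\alpha^2)^{1/3}$.

For the lower bound, label $[0,\frac12)$ by 0 and $[\frac12,1)$ by 1. In each half, fix $n=\lceil\alpha^{-1/3}\rceil$ disjoint intervals of length $\alpha$, which is possible for small $\alpha$. An environment $w$ selects one interval in each half as the minority group of that class. The rest of each half is the majority group. Let $S_w$ be the union of the $2n-2$ unselected intervals.

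If $v\ne w$, then some minority group of $w$ is not selected by $v$ and so lies in $S_v$. Lemma 6 therefore applies with $m=n^2$ and $\delta=(n-1)\alpha/(\frac12-\alpha)$. It gives
$$1-\mathrm{val}\le\frac1{n^2}+\frac{(n-1)\alpha}{\frac12-\alpha}=(3+o(1))\,\alpha^{2/3}.\qquad∎$$
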